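# Restoring the Symmetry of a Column-Subsampled Matrix: Sharp Thresholds and a Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column-subsampled spectral methods estimate the eigenspace of a $p\times p$ symmetric matrix without using the indices of the sampled columns. This paper asks whether those indices can be recovered from the columns themselves, and what is lost when they cannot. For stochastic block models of edge density $p^{-o(1)}$, we determine which columns can be identified. When all communities have the same mean edge entropy $\bar h$, the sharp threshold is $2\log p/\bar h$ columns. For dense networks we give an algorithm with running time $p^{O(\log(2/\alpha))}$, which is polynomial for every constant sampling rate $\alpha$. The same threshold governs the signs of the eigenvalues: below it, assortative and disassortative networks are indistinguishable even if the eigenvectors are known. Above it the sign is determined, but as $\alpha\to0$ no polynomial of degree $\log^2(1/\alpha)/100$ can detect it.

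## 1. Introduction

The Davis–Kahan theorem [1] and its variants [2, 3] explain why the leading eigenvectors of a noisy symmetric matrix $\hat\Sigma=\Sigma+E$ estimate those of $\Sigma$. Qing [4] recently gave a version for column subsampling. If $S$ selects a random fraction $\alpha$ of the $p$ columns, the leading left singular vectors of $H=\hat\Sigma S$ estimate the eigenspace of a low-rank $\Sigma$, and the error bound grows by a factor of order $\alpha^{-1/2}$. Applying $k$-means to these vectors gives column-subsampled spectral clustering (CSSC), a close relative of the method of [5]. The obstacle stressed in [4] is that $H$ is no longer symmetric.

This estimator depends on $H$ only through $HH^\top$. Unlike Nyström-type methods [6], it does not need to know which columns were sampled. In a network, it runs on neighbor lists whose owners are anonymous. Yet the symmetry has not disappeared, because the sampled rows of $H$, taken in the right order, form the symmetric matrix $S^\top\hat\Sigma S$. Can this hidden block be found? With continuous noise it is exposed by repeated values, but for an adjacency matrix the answer is not evident. The question matters for anonymity. It also matters for estimation, because singular values do not reveal the signs of eigenvalues.

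Several neighboring problems have been studied. Deciding whether a square binary matrix can be made symmetric by permuting its rows is NP-complete; see [7, 8]. A random matrix can be reconstructed from unordered lists of all its rows and all its columns [9]. In graph matching, two correlated graphs are observed. Sharp thresholds for that problem were found in [10, 11], and Du [12] described the recoverable vertices of sparse graphs as the maximizer of an edges-minus-vertices functional. Ding and Li [13] gave a polynomial-time matching algorithm at any constant correlation. In the planted random subgraph problem [14], a whole graph is observed together with an unlabeled induced subgraph. Its information limits are studied in [15], and [16] proves low-degree hardness against a product null, for degrees within $\log\log p$ factors of $\log^2p$. These results do not cover a single rectangular matrix that must be aligned with its own transpose. To our knowledge, that problem has not been considered.

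We answer the question under the stochastic block model (SBM) of [4]. First, we find the sharp threshold at which the columns of each community become identifiable. In a dense network, this is a jump from identifying none of them to identifying all of them. Second, we use the fact that the equation $S^\top H=H^\top S$ is *linear* in $S$ to reduce the $p^{O(\log p)}$ cost of seed enumeration to $p^{O(\log(2/\alpha))}$. Third, we show that the sign of an eigenvalue of order $p$ is determined by $O(\log p)$ anonymous columns, yet stays hidden from polynomials of degree $c\log^2p$ even with $p^{0.99}$ columns. Finally, we show that consistent clustering is compatible with anonymity at edge density $p^{-o(1)}$, but not at density $p^{-\Omega(1)}$.

Section 2 sets up the model, and Section 3 states the results on identification. Section 4 applies them to eigenvalue signs and to clustering. Section 5 evaluates the threshold in an example, and Section 6 concludes. The proofs are in the Appendix.

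## 2. Problem Formulation

Let $g:[p]\to[d]$ assign nodes to communities, with membership matrix $Z$. The number $d$ is fixed, and community $a$ has size $p_a$ with $p_a/p\to\pi_a>0$. Let $B_0$ be a fixed invertible symmetric matrix with entries in $(0,1)$, and put
$$P=\rho B_0,\qquad \Sigma=ZPZ^\top .$$
The sparsity $\rho\in(0,1]$ is either constant or tends to zero. The symmetric matrix $\hat\Sigma$ has independent Bernoulli entries on and above the diagonal, with mean $\Sigma$. Let
$$\eta=\min_{a,b}\min\{P_{ab},1-P_{ab}\},$$
so that $\eta\asymp\rho$.

Let $s:[n]\to[p]$ be a uniformly random injection, independent of $\hat\Sigma$, and let $\alpha=n/p$. We observe only
$$H\in\{0,1\}^{p\times n},\qquad H_{vj}=\hat\Sigma_{v,s_j}.$$
This is the Bernoulli scheme of [4], conditioned on the sample size and with the columns shuffled. Write $\gamma_j=g(s_j)$ for the community of column $j$.

For $T\subseteq[n]$, call an injection $t:T\to[p]$ *symmetrizing* if
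$$H_{t_jk}=H_{t_kj}\qquad\text{for all }j,k\in T.$$
The true $s$ is symmetrizing. Given $s$, these ties are the only dependence among the entries of $H$. Let $\mathbb P$ be the law of $H$. Let $\mathbb Q$ be the *untied* law, under which $\gamma$ has the same distribution and the entries $H_{vj}\sim\mathrm{Bernoulli}(P_{g(v),\gamma_j})$ are independent given $\gamma$.

Logarithms are natural, and "with high probability" means with probability tending to one as $p\to\infty$. Constants $c,C$ may depend on the fixed parameters. Our estimators may use $P$ and $\pi$ but not $g$. Our impossibility results hold even when $g$ is known. Table 1 lists the notation.

**Table 1. Table of notations.**

| Symbol | Definition | Symbol | Definition |
|---|---|---|---|
| $s_j$ | Node behind column $j$ | $h(q)$ | $-q\log q-(1-q)\log(1-q)$ |
| $\gamma_j$ | Community of $s_j$ | $\iota(x,q)$ | $-\log\big(q^x(1-q)^{1-x}\big)$ for $x\in\{0,1\}$ |
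| $N_a$ | $\{j:\gamma_j=a\}$ | $\mathcal H(T)$ | $\sum_{j<k\text{ in }T}h(P_{\gamma_j\gamma_k})$ |
| $\mathbb P,\mathbb Q$ | True and untied laws | $\mathbb F_2$ | Field with two elements |

## 3. Main Results

Each tie between columns $j$ and $k$ carries about $h(P_{\gamma_j\gamma_k})$ nats of information, while naming a node costs $\log p$ nats. The critical scale is therefore
$$\rho=p^{-o(1)},\qquad \frac{n\,h(P_{ab})}{\log p}\to w_{ab}\in(0,\infty).\tag{1}$$
For $J\subseteq[d]$, define
$$\Phi(J)=\frac12\sum_{a,b\in J}\pi_a\pi_bw_{ab}-\sum_{a\in J}\pi_a .$$
When $\Phi$ has a unique maximizer $J^*$, put $T^*=\{j:\gamma_j\in J^*\}$.

### 3.1. Preliminary Lemmas

The first lemma controls the dependence among the constraints that a wrong injection must satisfy.

**Lemma 3.1.** *Condition on $s$. Let $t:T\to[p]$ be an injection and $U=\{j\in T:t_j\ne s_j\}$. The pairs $\{j,k\}\subseteq T$ that meet $U$ can be split into three classes such that, within each class, all the entries $H_{t_jk},H_{t_kj}$ are independent. Moreover, if $t_j\notin s(T)$ and $k\in T$, then $H_{t_jk}$ is independent of the collection of all other entries $H_{t_{j'}k'}$ with $j',k'\in T$.*

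The second lemma shows that every part of $T^*$ carries more information than it costs, and that every addition to $T^*$ carries less.

**Lemma 3.2.** *Assume (1), and that $\Phi$ has a unique maximizer. There is $\varepsilon\in(0,1/4)$ such that, with high probability,*
$$\begin{aligned}
\mathcal H(T^*)-\mathcal H(T^*\setminus U)&\ge(1+2\varepsilon)|U|\log p&&\text{for all }U\subseteq T^*,\\
\mathcal H(T^*\cup U)-\mathcal H(T^*)&\le(1-2\varepsilon)|U|\log p&&\text{for all }U\subseteq[n]\setminus T^*.
\end{aligned}$$

The third lemma is deterministic and underlies the algorithm.

**Lemma 3.3.** *For $i=1,2$, let $S_i,X_i\in\mathbb F_2^{b_i\times n_i}$, where $n_i\ge2$ and $S_i$ has full column rank. Let $r_i=\min_{\lambda\in\mathbb F_2}\operatorname{rank}(X_i-\lambda S_i)$. Then the linear map*
$$M\mapsto X_1^\top MS_2-S_1^\top MX_2,\qquad M\in\mathbb F_2^{b_1\times b_2},$$
*has rank at least $(r_1n_2+r_2n_1)/6$.*

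### 3.2. Main Theorems

The first theorem says that $T^*$ is the set of identifiable columns.

**Theorem 3.4.** *Assume (1), and that $\Phi$ has a unique maximizer $J^*$.*

1. *There is an estimator such that, with high probability, $\hat s_j=s_j$ for all but $o(n)$ columns $j\in T^*$.*
2. *There is $c>0$ such that any list of at most $p^c$ nodes computed from $H$ contains, with high probability, only $o(n)$ of the nodes $s_j$ with $j\notin T^*$. This holds even if $g$, $\gamma$ and $s|_{T^*}$ are revealed.*
3. *If $\rho$ is constant, both $o(n)$ terms can be replaced by zero. If in addition $J^*=\emptyset$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\to0$.*

**Remark 3.5** (On the shape of the threshold). Suppose that $\bar h=\sum_b\pi_bh(P_{ab})$ does not depend on $a$, and let $\bar w=\lim n\bar h/\log p$. Then $\Phi(J)\le(\bar w/2-1)\sum_{a\in J}\pi_a$, with equality for $J=\emptyset$ and $J=[d]$. Hence $J^*$ jumps from $\emptyset$ to $[d]$ at
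$$n^*=\frac{2\log p}{\bar h}.\tag{2}$$
In general there can be several jumps. Take two equal communities, write $h_{ab}=h(P_{ab})$, and suppose that $h_{11}>2h_{12}+h_{22}$. The first community is exposed at $4\log p/h_{11}$ columns. The second stays anonymous until $4\log p/(2h_{12}+h_{22})$ columns.

The next theorem covers larger samples and sparser networks.

**Theorem 3.6.**

1. *If $n\eta\ge20\log p$, then with high probability $s$ is the only symmetrizing injection on $[n]$.*
2. *Suppose that $\rho\le p^{-\kappa}$ for a fixed $\kappa>0$, and that $n\rho\to\infty$. With high probability, every injection maximizing $\sum_{j<k}H_{t_jk}H_{t_kj}$ agrees with $s$ on all but $o(n)$ columns.*

The condition in part 1 has the form $\alpha\ge C\log p/(\rho p)$, which is the hypothesis of the clustering guarantee [4, Theorem 4.1]. Under that hypothesis with $C$ large, $H$ determines every sampled node.

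We now turn to computation. Algorithm 1 guesses the nodes behind a few columns. These guesses eliminate enough unknowns from $X^\top H=H^\top X$ to make the system overdetermined.

---

**Algorithm 1. Symmetry restoration by seeded elimination**

**Input:** $H$ and $\eta$.

If $n\le p^{2/3}$, set $\ell=\lceil3\eta^{-1}\log p\rceil$. Otherwise set $K=\lceil100/(\eta\alpha)\rceil$ and $\ell=\lceil\eta^{-1}\log(4K)\rceil$. For each injection $t:[\ell]\to[p]$, do the following, and discard $t$ if a step is not well defined.

1. Give each row $v\notin t([\ell])$ the signature $(H_{vk})_{k\le\ell}$. Give each column $j>\ell$ the signature $(H_{t_kj})_{k\le\ell}$.
2. If $n\le p^{2/3}$, let $t_j$ be the unique row with the signature of column $j$, and go to step 5.
3. Merge the signature classes of rows into groups $R_1,R_2,\dots$ in lexicographic order. Close a group once it has at least $p/(2K)$ rows, and add any remainder to the last group. Let $T_i$ be the set of columns whose signature occurs in $R_i$.
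4. Compute a basis of the solutions $(X_i)_i$, with $X_i\in\mathbb F_2^{R_i\times T_i}$, of
$$X_i^\top H[R_i,T_{i'}]=H[R_{i'},T_i]^\top X_{i'}\qquad(i<i').\tag{3}$$
For $j>\ell$, let $t_j$ be the unique row $v$ such that some basis element is nonzero at $(v,j)$.
5. If $t$ is a symmetrizing injection on $[n]$, **return** $t$.

---

**Theorem 3.7.** *Let $\rho$ be constant and $n\eta\ge20\log p$. Algorithm 1 runs in time $p^{O(\log(2/\alpha))}$ and returns $s$ with high probability.*

**Remark 3.8** (On the scope of the algorithm). The proofs of Theorems 3.6(1) and 3.7 do not use the block structure. They apply to independent edges with arbitrary unknown probabilities in $[\eta,1-\eta]$. When $n=O(\log p)$, the estimator of Theorem 3.4 can be computed by enumeration in time $p^{O(\log p)}$. So the same time bound holds down to the sharp threshold.

**Remark 3.9** (On the origin of the methods). Truncated moment calculations are standard in graph matching [10, 11], and $\Phi$ is an entropy-weighted analogue of the functional in [12]. Signatures relative to a few vertices go back to [17]. Guessing $O(\log(1/\alpha))$ vertices follows the planted clique algorithm of [18]. Guessing followed by linear algebra is also used in [19], for isometry of matrix spaces.

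## 4. Practical Implications

### 4.1. Application to the Signs of the Eigenvalues

The matrix $\Sigma$ in [4] need not be positive semidefinite, so its signs carry information. Take two communities of size exactly $p/2$, fix $0<q'<q<1$, and let
$$P^+=\begin{pmatrix}q&q'\\q'&q\end{pmatrix},\qquad P^-=\begin{pmatrix}q'&q\\q&q'\end{pmatrix}.$$
The two matrices $\Sigma^\pm$ have the same eigenvectors. Their nonzero eigenvalues are $p(q+q')/2$ and $\pm p(q-q')/2$, while the noise has norm $O(\sqrt p)$. If $s$ is known, any $n\to\infty$ suffices to tell them apart. Let $\mathbb P_\pm$ be the two laws of the anonymous matrix $H$, and let
$$n^*=\frac{4\log p}{h(q)+h(q')}.$$

**Theorem 4.1.** *Fix $\theta\in(0,1)$.*

1. *If $n\le(1-\theta)n^*$, then $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to0$.*
2. *If $n\ge(1+\theta)n^*$, a test running in time $p^{O(\log(2/\alpha))}$ finds the sign with high probability.*
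3. *If $\alpha\le2^{-10}$, every real polynomial $f$ in the entries of $H$ of degree $D\le\log^2(1/\alpha)/100$ satisfies*
$$|\mathbb E_+f-\mathbb E_-f|\le6\alpha^{1/4}\sqrt{\min\{\operatorname{Var}_+f,\operatorname{Var}_-f\}}.$$

Thus, for $1\ll n\le(1-\theta)n^*$, no estimator recovers $\Sigma$ with error $o(\|\Sigma\|_2)$ under both models, although the eigenspace can be estimated consistently (see Appendix A.8).

**Remark 4.2** (On the meaning of the degree bound). For $n\le p^{1-\kappa}$, part 3 excludes degrees up to a constant times $\log^2p$, and part 2 takes time $e^{O(\log^2p)}$. This is the pattern known from planted clique. Part 3 is an unconditional statement about polynomials, but it is only evidence of hardness for general algorithms [20]. In particular, it does not cover algebraic methods such as Algorithm 1. Its proof combines row symmetry with the cumulant and orthogonal-expansion methods of [21, 22, 23].

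### 4.2. Application to Anonymous Clustering

Clustering needs $n\rho\to\infty$, while the identification threshold lies at $n\rho\asymp\log p/\log(e/\rho)$. Comparing the two gives a dichotomy. Call a clustering method *consistent* if it misclusters $o(p)$ nodes with high probability.

**Corollary 4.3.** *Let $d\ge2$.*

1. *If $\rho=p^{-o(1)}$, there are a sample size $n=p^{o(1)}$ and a constant $c>0$ with the following property. CSSC is consistent, yet any list of $p^c$ nodes computed from $H$ contains only $o(n)$ sampled nodes with high probability.*
2. *Let $\rho\le p^{-\kappa}$. Suppose that CSSC, or any other method that gives equal rows of $H$ equal labels, is consistent. Then all but $o(n)$ columns can be identified with high probability.*

## 5. Numerical Illustration

The second experiment of [4] uses $p=50000$ and three balanced communities. The matrix $B_0$ has diagonal entries $0.6$ and off-diagonal entries $0.2$, and about $348$ columns are sampled. Formula (2) gives the following values. They are evaluations of an asymptotic formula, not simulations.

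| $\rho$ | $0.1$ | $0.5$ | $1$ |
|---|---|---|---|
| $\bar h$ | $0.141$ | $0.420$ | $0.558$ |
| $n^*$ | $153$ | $51$ | $39$ |

The sample exceeds $n^*$ by a factor between two and nine, while $\alpha\approx0.007$. This suggests that such a sample determines its nodes, although Algorithm 1 would be far too slow to find them.

## 6. Conclusion

An unlabeled column sample retains the symmetry of the original matrix in a hidden block. We have located the sample size at which this block can be found, and shown that in dense networks it can be found in polynomial time at every constant sampling rate. The eigenspace can be estimated without the block, but the signs of the eigenvalues in general cannot. Three questions remain open here: the critical case in which $\Phi$ has several maximizers, partial identification when $n\rho$ is bounded, and efficient identification in sparse networks.

## Appendix A. Technical Proofs

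### A.1. Proof of Lemma 3.1

The entry $H_{t_jk}$ is the variable of $\hat\Sigma$ indexed by $\{t_j,s_k\}$. Since $s$ and $t$ are injective, two distinct ordered pairs $(j,k)$ and $(j',k')$ read the same variable only if $t_j=s_{k'}$ and $t_{j'}=s_k$. This proves the last claim. It also shows that each ordered pair shares its variable with at most one other.

The pairs $(j,k)$ and $(k,j)$ share a variable only if $t_j=s_j$ and $t_k=s_k$. So every unordered pair meeting $U$ involves two distinct variables, and it shares a variable with at most two other unordered pairs. A greedy coloring with three colors gives the classes. ∎

### A.2. Proof of Lemma 3.2

Put $f(T)=\mathcal H(T)-|T|\log p$ and $T_J=\bigcup_{a\in J}N_a$. Since $n\to\infty$, we have $|N_a|/n\to\pi_a$ and $f(T_J)/(n\log p)\to\Phi(J)$ in probability. So for some $\varepsilon\in(0,1/4)$, with high probability,
$$f(T_J)\le f(T^*)-2\varepsilon n\log p\qquad\text{for all }J\ne J^*.$$

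Now let $T\subseteq[n]$ be arbitrary, and put $x_a=|T\cap N_a|/|N_a|$. Let a random set $J$ contain each $a$ independently with probability $x_a$. The terms of $f(T)$ involving one column, or two columns from different communities, equal their averages under $T_J$. For pairs within a community, $\binom{x_a|N_a|}2\le x_a\binom{|N_a|}2$. Hence $f(T)\le\mathbb E_Jf(T_J)$. Also,
$$\Pr(J\ne J^*)\ge\max_a\frac{|(T\triangle T^*)\cap N_a|}{|N_a|}\ge\frac{|T\triangle T^*|}{n}.$$
Therefore $f(T)\le f(T^*)-2\varepsilon|T\triangle T^*|\log p$. Take $T=T^*\setminus U$ and $T=T^*\cup U$. ∎

### A.3. Proof of Lemma 3.3

By symmetry, it suffices to show that the rank is at least $r_1n_2/3$. The adjoint map is
$$Y\mapsto X_1YS_2^\top-S_1YX_2^\top .$$
Take a longest sequence $v_1,\dots,v_k$ for which the $2k$ vectors $S_1v_i,X_1v_i$ are linearly independent, and let $W$ be their span. If $Y=\sum_iv_iy_i^\top$ lies in the kernel, then
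$$\sum_i(X_1v_i)(S_2y_i)^\top-\sum_i(S_1v_i)(X_2y_i)^\top=0 .$$
This forces $S_2y_i=0$, and so $y_i=0$. The rank is thus at least $kn_2$, and it remains to show that $r_1\le3k$.

By maximality, for every $v$ one of $S_1v$, $X_1v$, $(X_1-S_1)v$ lies in $W$. So $\mathbb F_2^{n_1}$ is a union of three subspaces, one of which must have codimension at most one. The corresponding matrix has rank at most $2k+1$. All three matrices have rank at least $r_1$, so $r_1\le2k+1$.

This proves the claim unless $r_1=1$ and $k=0$. If $r_1=1$, write $X_1-\lambda S_1=xy^\top$ with $x,y\ne0$. At least two vectors $v$ satisfy $y^\top v=1$, and at most one has $S_1v=x$. For any other such $v$, the vectors $S_1v$ and $x$ are distinct and nonzero, hence independent over $\mathbb F_2$. So $S_1v$ and $X_1v=\lambda S_1v+x$ are independent, and $k\ge1$. ∎

### A.4. Proof of Theorem 3.4

**Step 0: Two basic facts.** Condition on a $\gamma$ that satisfies Lemma 3.2 and has $|N_a|\ge3$ for all $a$. Put
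$$\omega=\frac{\log p}{\log(e/\rho)},\qquad m=\lceil ne^{-\sqrt\omega}\rceil .$$
By (1), $\omega\to\infty$, $n=p^{o(1)}$ and $m=o(n)$. If $\rho$ is constant, then $m=1$ for large $p$.

Each $\iota(x,P_{ab})$ lies in $[0,C\log(e/\rho)]$. Let $I$ be a sum of independent terms of this form. The Chernoff bound gives
$$\begin{aligned}
\mathbb EI\ge(1+2\varepsilon)u\log p&\ \Longrightarrow\ \Pr\big(I<(1+\varepsilon)u\log p\big)\le e^{-cu\omega},\\
\mathbb EI\le(1-2\varepsilon)u\log p&\ \Longrightarrow\ \Pr\big(I>(1-\varepsilon)u\log p\big)\le e^{-cu\omega}.
\end{aligned}\tag{4}$$
These bounds survive the unions needed below, because
$$\sum_{u\ge m}d!\,d^u\binom nue^{-cu\omega}\le d!\sum_{u\ge1}\big(de^{1+\sqrt\omega-c\omega}\big)^u\to0.\tag{5}$$
Next, if $X\sim\mathrm{Bernoulli}(q)$ is independent of a binary variable $X'$, then
$$\mathbb E\big[\mathbf 1\{X=X'\}e^{\iota(X,q)}\mid X'\big]=1.\tag{6}$$

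**Step 1: The partition of the columns.** For $j\ne k$, let $\Gamma_{jk}=p^{-1}\sum_vH_{vj}H_{vk}$. Given $s$, the terms with $v\notin\{s_j,s_k\}$ are independent. Since $p\rho^2\gg\log p$, Bernstein's inequality shows that, with high probability and uniformly in $j\ne k$,
$$\Gamma_{jk}=\rho^2\big[(B_0\operatorname{diag}(\pi)B_0)_{\gamma_j\gamma_k}+o(1)\big].$$
The limiting matrix is invertible, so its rows are distinct. Hence, for a small constant $c$, we have $\gamma_j=\gamma_{j'}$ exactly when $\max_{k\ne j,j'}|\Gamma_{jk}-\Gamma_{j'k}|\le c\rho^2$. This recovers the partition $\{N_a\}$ up to relabeling.

**Step 2: The estimator.** Let $T$ be a union of parts of this partition. For $U\subseteq T$, orient the pairs meeting $U$ by
$$\mathcal P(U)=\{(j,k)\in U\times T:\ k\notin U\text{ or }k>j\}.$$
Call an injection $t:T\to[p]$ *acceptable* if it is symmetrizing and
$$\sum_{(j,k)\in\mathcal P(U)}\iota\big(H_{t_jk},P_{\beta_j,\sigma(\gamma_k)}\big)\ge(1+\varepsilon)|U|\log p\tag{7}$$
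for every $U\subseteq T$ with $|U|\ge m$, every $\beta\in[d]^U$ and every permutation $\sigma$ of $[d]$. Because all $\sigma$ are included, this condition depends on $\gamma$ only through the partition.

For each $T$ that admits an acceptable injection, choose one. Let $\hat s_j$ be the value at $j$ of any chosen injection defined there, and let it be arbitrary if there is none.

For $t=s|_{T^*}$, the terms in (7) are independent given $s$. Cross-entropy is at least entropy, so the mean of the sum is at least $\mathcal H(T^*)-\mathcal H(T^*\setminus U)$. By Lemma 3.2, (4) and (5), $s|_{T^*}$ is acceptable with high probability.

**Step 3: Acceptable injections are nearly correct.** Condition on $s$, and fix $T$ and $t$. Let
$$U=\{j\in T:t_j\ne s_j\},\qquad U'=\{j\in U:t_j\notin s(T)\},$$
with sizes $u$ and $u'$. Suppose that $u>4(m-1)$, so in particular $u\ge m$. There are at most $(2n^2)^up^{u'}$ injections with these sizes. We use (7) with $\beta_j=g(t_j)$ and $\sigma$ the identity, so that $P_{\beta_j,\gamma_k}$ is the true mean of $H_{t_jk}$.

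Suppose first that $u'\le u/4$. For each class in Lemma 3.1, multiply the factors
$$\mathbf 1\{H_{t_jk}=H_{t_kj}\}\exp\iota(H_{t_jk},P_{\beta_j,\gamma_k})$$
over the pairs $(j,k)\in\mathcal P(U)$ in that class. By (6), each of the three products has mean one. If $t$ is acceptable, one of them is at least $p^{u/3}$. By Markov's inequality, this has probability at most $3p^{-u/3}$.

Suppose instead that $u'>u/4$, so that $u'\ge m$. Multiply the same factors over $\mathcal P(U')$. By the last claim of Lemma 3.1, each $H_{t_jk}$ with $(j,k)\in\mathcal P(U')$ is independent of all other entries in the product, and it occurs in only one factor. So the product has mean one, and $t$ is acceptable with probability at most $p^{-(1+\varepsilon)u'}$.

The probability that some acceptable injection makes more than $4(m-1)$ errors is therefore at most
$$2^d\sum_{u\ge1}(u+1)(2n^2)^u\big(3p^{-u/12}+p^{-\varepsilon u/4}\big)\to0 .$$
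Thus $\hat s$ makes at most $2^{d+2}(m-1)$ errors on $T^*$. This proves part 1, with no errors when $\rho$ is constant.

**Step 4: A truncated second moment.** Condition also on $s|_{T^*}$, and let $W=[n]\setminus T^*$. Let $\mathbb P_s$ be the law of $H$ given $s$. Let $\mathbb Q^*$ be the law with the same marginals in which only the pairs inside $T^*$ are tied. With $\iota_{jk}=\iota(H_{s_jk},P_{\gamma_j\gamma_k})$,
$$L_s=\frac{d\mathbb P_s}{d\mathbb Q^*}=\prod_{j<k,\ \{j,k\}\cap W\ne\emptyset}\mathbf 1\{H_{s_jk}=H_{s_kj}\}\,e^{\iota_{jk}} .$$
For $U\subseteq W$, let $I_s(U)$ be the sum of $\iota_{jk}$ over the pairs in $T^*\cup U$ that meet $U$. Let $\mathcal G_s$ be the event that $I_s(U)\le(1-\varepsilon)|U|\log p$ whenever $|U|\ge m$. By Lemma 3.2, (4) and (5), $\mathbb P_s(\mathcal G_s)\to1$ uniformly in $s$. Put $\tilde L_s=L_s\mathbf 1_{\mathcal G_s}$.

Let $t$ be an independent copy of $s$ under the conditioning, and let $U=\{j\in W:s_j\in t(W)\}$. Consider a factor of $L_s$ whose pair has an endpoint $j\in W\setminus U$. The row $s_j$ lies outside $t([n])$, so under $\mathbb P_t$ the entry $H_{s_jk}$ is independent of all other entries. By (6), the product of all such factors has mean one under $\mathbb P_t$. The remaining factors have product at most $e^{I_s(U)}$. Hence
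$$\mathbb E_{\mathbb Q^*}[\tilde L_s\tilde L_t]\le\mathbb E_{\mathbb P_t}\tilde L_s\le\begin{cases}1,&U=\emptyset,\\ p^{(1-\varepsilon)|U|},&|U|\ge m.\end{cases}\tag{8}$$
Reveal the values $s_j$, $j\in W$, one at a time. Each is uniform on at least $p/C$ nodes, so $\Pr(|U|=u)\le(Cn^2/p)^u$. For large $p$,
$$\Delta:=\mathbb E_{s,t}\Big[\mathbf 1\{|U|\ge m\}\,\mathbb E_{\mathbb Q^*}[\tilde L_s\tilde L_t]\Big]\le\sum_{u\ge m}(Cn^2p^{-\varepsilon})^u\le p^{-\varepsilon m/2}.$$

**Step 5: Lists and total variation.** Let $\mathcal L=\mathcal L(H)$ be a list of at most $p^{\varepsilon/4}$ nodes. Fix $M\subseteq W$ with $|M|=m$. For $y\in[p]^M$, put $\Lambda_y=\mathbb E_s[\tilde L_s\mathbf 1\{s|_M=y\}]$. Since $s|_M=t|_M$ implies $|U|\ge m$, we have $\sum_y\mathbb E_{\mathbb Q^*}\Lambda_y^2\le\Delta$. By the Cauchy–Schwarz inequality,
$$\Pr\big(\mathcal G_s,\ s(M)\subseteq\mathcal L\big)=\mathbb E_{\mathbb Q^*}\sum_{y\in\mathcal L^M}\Lambda_y\le\big(p^{\varepsilon m/4}\Delta\big)^{1/2}\le p^{-\varepsilon m/8}.$$
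There are at most $n^m$ sets $M$. So with high probability $\mathcal L$ contains at most $m-1$ nodes of $s(W)$. This proves part 2, with no such nodes when $\rho$ is constant.

Finally, let $\rho$ be constant and $J^*=\emptyset$. Then $m=1$, and $\mathbb Q^*$ is $\mathbb Q$ conditioned on $\gamma$. Under $\mathbb Q^*$, the variable $\mathbb E_s\tilde L_s$ has mean $1-o(1)$. By (8), its second moment is at most $1+\Delta$. It therefore tends to one in $L^1$. So does the likelihood ratio $\mathbb E_sL_s$, which differs from it by $o(1)$ in $L^1$. Averaging over $\gamma$ gives $\mathrm{TV}(\mathbb P,\mathbb Q)\to0$. ∎

### A.5. Proof of Theorem 3.6

Condition on $s$. At most $(np)^u\le p^{2u}$ injections $t$ differ from $s$ in exactly $u$ columns. If $U$ is the set of those columns, the number of pairs meeting $U$ lies between $u(n-1)/2$ and $un$.

**Part 1.** One class in Lemma 3.1 contains at least $u(n-1)/6$ pairs. Two independent entries differ with probability at least $\eta$. So $t$ is symmetrizing with probability at most $e^{-\eta u(n-1)/6}\le p^{-3u}$. The union bound gives $\sum_{u\ge1}p^{-u}\to0$.

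**Part 2.** Fix $\theta>0$, consider $u\ge\theta n$, and put $y=\eta un/12$. Pairs that avoid $U$ contribute equally to the scores of $s$ and $t$.

The pairs meeting $U$ contribute to the score of $s$ a sum of independent Bernoulli variables with mean at least $\eta u(n-1)/2$. This sum exceeds $3y$ simultaneously for all such $U$, except with probability $2^ne^{-c\theta\eta n^2}\to0$.

For $t$, each class in Lemma 3.1 contributes a sum of independent Bernoulli variables with total mean at most $un\rho^2$. By the Chernoff bound, the three classes together contribute $3y$ or more with probability at most
$$3\left(\frac{eun\rho^2}{y}\right)^y\le3(C\rho)^y\le3p^{-\kappa y/2}\le p^{-3u}$$
for large $p$, since $\eta n\to\infty$. So with high probability no injection with $u\ge\theta n$ is a maximizer. As $\theta$ is arbitrary, the claim follows. ∎

### A.6. Proof of Theorem 3.7

In both regimes $\ell=O(\log(2/\alpha))$, and each guess is processed in polynomial time. This gives the time bound. By Theorem 3.6(1), with high probability the algorithm can return nothing other than $s$. It suffices to show that the guess $t=s|_{[\ell]}$ leads to $s$. For this guess, column $j>\ell$ has the same signature as row $s_j$.

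**Case 1: $n\le p^{2/3}$.** Two rows outside $s([\ell])$ have the same signature with probability at most $(1-\eta)^\ell\le p^{-3}$. So all their signatures are distinct with high probability, and step 2 gives $s$.

**Case 2: $n>p^{2/3}$.** Here $200\le K=O(p^{1/3})$ and $\ell=O(\log p)$. Given $s|_{[\ell]}$, the row signatures are independent, and each takes any given value with probability at most $(1-\eta)^\ell\le1/(4K)$. Except with probability $2^\ell e^{-p/(12K)}\to0$, every signature class has at most $p/(2K)$ rows. There are then at most $2K$ groups, and
$$\frac p{2K}\le|R_i|\le\frac{2p}K .$$

We have $T_i=\{j>\ell:s_j\in R_i\}$. Given $s|_{[\ell]}$ and the first $\ell$ columns, $n_i=|T_i|$ is hypergeometric. Its mean lies between $(n-\ell)/(2K)\ge cp^{1/3}$ and $2n/K$. With high probability, therefore, $2\le n_i\le n/4$ for all $i$, and so $\sum_{i'\ne i}n_{i'}\ge n/2$.

Now condition on $s$ and the first $\ell$ columns. The blocks $M_{ii'}=\hat\Sigma[R_i,R_{i'}]$, $i<i'$, still consist of independent entries with their original laws. Let $S_i\in\mathbb F_2^{R_i\times T_i}$ have its ones at the positions $(s_j,j)$. Equation (3) reads
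$$X_i^\top M_{ii'}S_{i'}=S_i^\top M_{ii'}X_{i'},$$
so $(S_i)_i$ is a solution.

Fix any $(X_i)_i$, and let $r_i=\min_\lambda\operatorname{rank}(X_i-\lambda S_i)$. View (3) as a linear system in the entries of the blocks. Different pairs $i<i'$ involve disjoint variables. By Lemma 3.3, the system has rank at least
$$\frac16\sum_ir_i\sum_{i'\ne i}n_{i'}\ge\frac n{12}\sum_ir_i .$$
Once the free variables are fixed, each pivot variable must take a prescribed value, which it does with probability at most $1-\eta$. So $(X_i)_i$ is a solution with probability at most $\exp(-\eta n\sum_ir_i/12)$.

At most $2\cdot2^{r(|R_i|+n_i)}\le2\cdot2^{4rp/K}$ matrices $X_i$ have $r_i=r$. By the choice of $K$,
$$\xi:=2^{4p/K}e^{-\eta n/12}\le e^{-\eta n/24}.$$
The expected number of solutions with some $r_i>0$ is thus at most
$$2^{2K}\big((1-\xi)^{-2K}-1\big),$$
which tends to zero because $K=o(n)$. With high probability, every solution has $X_i\in\{0,S_i\}$ for all $i$. The supports of a basis then have union exactly $\{(s_j,j):j>\ell\}$, and step 4 gives $s$. ∎

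### A.7. Proof of Theorem 4.1

Write $\bar a=3-a$. Define the *type* of column $j$ by $\tau_j=\gamma_j$ under $\mathbb P_+$, and by $\tau_j=\bar\gamma_j$ under $\mathbb P_-$. The communities have equal size, so $\tau$ has the same law in both models. Given $\tau$, the entry $H_{vj}$ has mean $P^+_{g(v),\tau_j}$ in both. The two models therefore have the same untied law $\mathbb Q$.

**Part 1.** For $n=\lfloor(1-\theta)n^*\rfloor$, Remark 3.5 and Theorem 3.4(3) give $\mathrm{TV}(\mathbb P_\pm,\mathbb Q)\to0$. Deleting columns cannot increase total variation.

**Part 2.** If $n\eta\ge20\log p$, recover $s$ by Algorithm 1. Otherwise, keep $\lceil(1+\theta)n^*\rceil$ columns and compute the estimator of Theorem 3.4 by enumeration, in time $p^{O(\log p)}$. With a common $\varepsilon$, this estimator is the same in both models. Indeed, $(P^+)^2=(P^-)^2$, and (7) ranges over both permutations $\sigma$.

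In either case, Step 1 of Appendix A.4 recovers the partition of the columns. Compare the averages of $H_{s_jk}$, $j<k$, within parts and between parts. They converge to $(q,q')$ under $\mathbb P_+$ and to $(q',q)$ under $\mathbb P_-$.

**Part 3.** We prove the bound with $\operatorname{Var}_+$, since the other case is symmetric. We may assume $D\ge1$.

**Step 1: Reduction to invariant polynomials.** It suffices to prove the bound conditionally on $\tau$, because $\mathbb E\sqrt{\operatorname{Var}_+(f\mid\tau)}\le\sqrt{\operatorname{Var}_+f}$. Fix $\tau$ from now on. Both laws are invariant under permutations of the rows within communities. Averaging $f$ over these permutations preserves its means and increases neither its variance nor its degree. So assume that $f$ is invariant and that $\mathbb E_+f=0$.

Let $\chi_{vj}$ be $H_{vj}$ standardized to mean zero and variance one. For $F\subseteq[p]\times[n]$, put $\chi_F=\prod_{(v,j)\in F}\chi_{vj}$, and expand $f=\sum_{|F|\le D}\hat f(F)\chi_F$.

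Introduce commuting indeterminates $z_{a,N}$ of *weight* $|N|$, for $a\in\{1,2\}$ and $\emptyset\ne N\subseteq[n]$. With $F_v=\{j:(v,j)\in F\}$, define
$$z(F)=\prod_{v:F_v\ne\emptyset}z_{g(v),F_v}.$$
By invariance, $\hat f(F)$ depends only on $z(F)$. The assumptions and $\alpha\ge1/p$ give $n+D\le p/4$, so every monomial of weight at most $D$ has the form $z(F)$. Define a linear functional $\phi$ on formal power series by $\phi(z(F))=\hat f(F)$, with $\phi=0$ on monomials of weight above $D$.

**Step 2: Means and variance.** For a simple graph $G$ on $[n]$, let $N_G(j)$ be the neighborhood of $j$, and let $V(G)$ be the set of non-isolated vertices. Put
$$\Psi_+=\sum_G\prod_{j\in V(G)}z_{\tau_j,N_G(j)},\qquad \Psi_-=\sum_G\prod_{j\in V(G)}z_{\bar\tau_j,N_G(j)} .$$
Given $s$, the variables $\chi_{vj}$ are independent apart from the ties $\chi_{s_jj'}=\chi_{s_{j'}j}$. Hence $\mathbb E[\chi_F\mid s]$ equals one if $F=\{(s_j,j'):j'\in N_G(j)\}$ for some $G$, and zero otherwise. This gives $\mathbb E_\pm f=\phi(\Psi_\pm)$.

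Now fix $s$ under $\mathbb P_+$, and consider sets $F$ contained in the unsampled rows. The corresponding $\chi_F$ are orthonormal and independent of the sampled rows, so
$$\mathbb E_+[f\chi_F\mid s]=\phi\big(z(F)\Psi_+\big).$$
Let $\mathcal M_k$ be the set of monomials with $k$ factors, counted with multiplicity, and weight at most $D$. Each $\mu\in\mathcal M_k$ equals $z(F)$ for at least $(p/2-n-D)^k/k!\ge(p/(4D))^k$ such sets $F$. Bessel's inequality, averaged over $s$, gives
$$\mathbb E_+f^2\ge\sum_{k=1}^D\Big(\frac p{4D}\Big)^k\sum_{\mu\in\mathcal M_k}\phi(\mu\Psi_+)^2.\tag{9}$$

**Step 3: Division of the two series.** Since $\Psi_+$ has constant term one, we may write
$$\frac{\Psi_-}{\Psi_+}=\Psi_-\sum_{l\ge0}(1-\Psi_+)^l=\sum_\mu r_\mu\,\mu .$$
Then $\mathbb E_-f=\sum_\mu r_\mu\phi(\mu\Psi_+)$. The term $\mu=1$ vanishes because $\phi(\Psi_+)=0$. The terms of weight above $D$ vanish too. By (9) and the Cauchy–Schwarz inequality,
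$$(\mathbb E_-f)^2\le\mathbb E_+f^2\cdot\sum_{k=1}^D\Big(\frac{4D}p\Big)^k\sum_{\mu\in\mathcal M_k}r_\mu^2.\tag{10}$$

**Step 4: Counting.** The number $|r_\mu|$ is at most the number of sequences of graphs $(G_0,G_1,\dots,G_l)$, with $G_1,\dots,G_l$ nonempty, whose monomials multiply to $\mu$. Here $G_0$ comes from $\Psi_-$ and the others from $\Psi_+$. For $\mu\in\mathcal M_k$, each factor arises from a pair $(i,j)$ with $0\le i\le l\le k$ and $j\in V(G_i)$.

Given $\mu$, the sequence is determined by naming this pair for each factor. The vertex $j$ is not isolated, so it belongs to one of the sets $N$ occurring in $\mu$. It thus has at most $D$ possible values, and $|r_\mu|\le(2D^2)^k$.

If $\mu$ is not given, the sequence is determined by a list of $k$ pairs $(i,j)$ and a graph on them with at most $D$ edges. There are at most $(2Dn)^k$ lists. There are at most $e^{2k\sqrt D}$ graphs: for $D\le k^2$ use $(ek^2/D)^D$ and $1+\log x\le2\sqrt x$, and otherwise use $2^{k^2}$. Hence
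$$\sum_{\mu\in\mathcal M_k}r_\mu^2\le\max_\mu|r_\mu|\sum_\mu|r_\mu|\le\big(4D^3ne^{2\sqrt D}\big)^k .$$
We have $D^4\le e^{3\sqrt D}$ and $e^{5\sqrt D}\le\alpha^{-1/2}$. The sum in (10) is therefore at most
$$\sum_{k\ge1}\big(16\alpha D^4e^{2\sqrt D}\big)^k\le\sum_{k\ge1}(16\sqrt\alpha)^k\le32\sqrt\alpha .$$
Taking square roots proves part 3. ∎

### A.8. Proof of Corollary 4.3

**Part 1.** Take $n=\lceil c_0\log p/(\rho\log(e/\rho))\rceil$. Then (1) holds and $n\rho\to\infty$. For small $c_0$, all $w_{ab}<2$, so $J^*=\emptyset$. Theorem 3.4(2) gives the claim about lists.

For consistency we follow [4], using three known results. Let $V$ hold the eigenvectors of the $d$ nonzero eigenvalues of $\Sigma$, and let $\hat V_H$ hold the $d$ leading left singular vectors of $H$.

- If $\rho p\ge\log p$, then $\|E\|_2=O(\sqrt{\rho p})$ with high probability [24, Theorem 5.2]. The diagonal changes this norm by at most one.
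- Let $B$ have rank $d$, and let $\|W\|_2\le\sigma_d(B)/2$. Up to rotation, the $d$ leading left singular vectors of $B$ and $B+W$ are within Frobenius distance $2\sqrt{2d}\,\|W\|_2/\sigma_d(B)$ [2], [4, Lemma 3.3].
- Let the communities have size $\Theta(p)$, and let $\|\hat V_H\hat O-V\|_F\to0$ for some orthogonal $\hat O$. Then $k$-means on $\hat V_H$ misclusters a fraction $O(\|\hat V_H\hat O-V\|_F^2)$ of the nodes [24, Lemma 5.3].

Let $S$ have columns $e_{s_1},\dots,e_{s_n}$. The matrix $V^\top SS^\top V$ has eigenvalues $|N_a|/p_a$, which are $(1+o(1))\alpha$ with high probability whenever $n\to\infty$. So $\Sigma S$ has the same column space as $V$, and $\sigma_d(\Sigma S)\ge c\rho p\sqrt\alpha$. Taking $B=\Sigma S$ and $W=ES$ gives
$$\|\hat V_H\hat O-V\|_F^2=O\big(1/(n\rho)\big)$$
whenever $n\rho\to\infty$. Hence CSSC is consistent.

**Part 2.** Suppose that $n\rho$ stays bounded along a subsequence. Given $s$, each row of $H$ is zero with probability at least $(1-\rho)^n\ge c$. Two rows share at most one variable, so the indicators of their being zero have covariance at most $\rho$. By Chebyshev's inequality, every community contains $\Omega(p)$ zero rows with high probability. These rows all receive the same label, which contradicts consistency. Hence $n\rho\to\infty$, and Theorem 3.6(2) applies. ∎
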